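# The Budget Equivalent of Time Variation in Monotone Robust Markov Decision Processes for Medical Treatment

Claude

*Autonomous unpublished manuscript*

Robust treatment models are usually solved by letting nature change the transition probability matrix (TPM) at every epoch, although an estimation error is made only once. We ask how much extra uncertainty budget this freedom is worth. Consider the budgeted interval model of Zhang, Steimle, and Denton, with nonnegative rewards that fall and risks that rise as health worsens. Suppose the matrix of worst-case tail probabilities has increasing failure rate. We prove that a time-varying nature with budget $\Gamma$ is no stronger than a stationary nature with budget $\kappa(\rho)\Gamma$, where
$$\kappa(\rho)=1+2\ln\frac{1+\rho}{2}$$
and $\rho$ bounds the ratios of nonzero interval half-widths within a row. The factor is independent of the horizon and the number of states, and no smaller function of $\rho$ works. It is also the exact computational threshold for this class. One ordinary dynamic program approximates the time-invariant problem to within this budget factor, and for each rational $\rho>1$, achieving any smaller factor is NP-hard.

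*Key words:* robust Markov decision process; uncertainty budget; stochastic order; increasing failure rate; hardness of approximation

## 1. Introduction

Treatment plans for a chronic disease depend on an estimated TPM for the patient's health. Zhang et al. (2017) protect against estimation error with a robust Markov decision process treatment model (RMDP-TM). Each transition probability has an interval, and a budget $\Gamma$, in the manner of Bertsimas and Sim (2004), limits the total normalized deviation in each row. The tractable version of the model lets nature choose again at every epoch. The *time-invariant* version makes nature commit to one matrix.

Zhang et al. prove that the two versions agree under monotonicity and increasing failure rate (IFR) conditions, but only when the budget constraint is absent. A modeler who sets a budget and runs the robust recursion therefore does not know what protection has been bought. Against how large a *fixed* error is the resulting value a guarantee? More precisely, what budget does a stationary nature need in order to match a time-varying one?

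Earlier work mostly concerns exact equivalence or exact solution. Iyengar (2005) and Nilim and El Ghaoui (2005) show that the two kinds of nature coincide in rectangular discounted problems with an infinite horizon. The latter also bound the finite-horizon gap, but their bound needs discounting and time-homogeneous data, whereas medical risks change with age. Grand-Clément et al. (2024) study which uncertainty sets admit exact dynamic programming. Hardness is known when rows are coupled (Wiesemann et al. 2013, Li 2025), and Suilen and Pérez (2026) classify the complexity of the discounted problem. These results do not address monotone models or the exchange of budget for time variation.

Our construction uses the supremum of an uncertainty set in stochastic order, which Mao et al. (2022) study as a way to aggregate risk models. We determine how far this supremum can lie outside a budgeted set. A one-sided version of that calculation, without interval bounds, is the $1+\ln\rho$ inventory bound for one-way trading (Lin et al. 2019). Here both ends of a transfer have prices and capacities, and one side loses states as the other gains them.

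The contributions are as follows.

1. For monotone models whose stochastic supremum is IFR, the budget factor $\kappa(\rho)$ suffices. Without IFR, the bound holds with an explicit error term.
2. No smaller function of $\rho$ suffices, even if every matrix within the intervals is IFR.
3. Under the same strong assumption, no polynomial-time algorithm achieves a smaller factor unless P = NP. This reduction uses polynomially many treatment states and some exactly known probabilities. Exact solution remains NP-hard without any treatment decisions.

Section 2 gives the model, and Section 3 the results and the algorithm. Section 4 evaluates the factor on the diabetes data of Zhang et al. Section 5 concludes.

## 2. Model Formulation

**Time horizon.** Decisions are made at epochs $1,\dots,T-1$. The discount factor is $\lambda\in(0,1]$.

**States.** A patient has a health state $\ell\in\{1,\dots,n\}$, where $n\ge2$ and larger is worse, and a treatment state $m$ from an explicitly listed finite set. There is also an absorbing state of value zero. All values refer to a fixed initial state.

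**Actions.** An action $\alpha$ from a finite set $\mathcal A_t(m)$ leads to treatment state $g_t(m,\alpha)$. Policies may be randomized and history dependent. All results also hold for deterministic Markov policies.

**Rewards.** The immediate rewards $r_t(\ell,m,\alpha)$ and terminal rewards $r_T(\ell,m)$ are nonnegative.

**Probabilities.** The patient is absorbed with probability $p_t(\ell,m,\alpha)$. Otherwise health moves according to row $\ell$ of the TPM.

The model is *monotone* if rewards are nonincreasing and $p_t$ is nondecreasing in $\ell$. These are Conditions (III) and (IV) in Proposition 3 of Zhang et al.

For a probability vector $q$, put $F_q(k)=\sum_{j\le k}q_j$. Write $q\preceq q'$ if $F_q\ge F_{q'}$. Summation by parts gives
$$(q-q')\cdot v=\sum_{k<n}\big(F_q(k)-F_{q'}(k)\big)(v_k-v_{k+1}). \tag{1}$$
A TPM is *IFR* if its rows are nondecreasing in the order $\preceq$.

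### 2.1. Uncertainty Set Formulation

Each row $\ell$ has a nominal vector $\hat q$ and half-widths $0\le\delta^l_j\le\hat q_j$ and $\delta^u_j\ge0$, all independent of time. With the convention $0/0=0$, let
$$c(q)=\sum_j\left(\frac{(\hat q_j-q_j)^+}{\delta^l_j}+\frac{(q_j-\hat q_j)^+}{\delta^u_j}\right).$$
The set $\mathcal U_\ell(\Gamma)$ consists of the probability vectors with $\hat q-\delta^l\le q\le\hat q+\delta^u$ and $c(q)\le\Gamma$. The product $\mathcal U(\Gamma)=\prod_\ell\mathcal U_\ell(\Gamma)$ is the interval model with uncertainty budget of Zhang et al. For $\Gamma\ge n$ it is the plain interval model.

Within a row, call $j$ a *donor* with price $a_j=1/\delta_j^l$ if $\delta^l_j>0$. Call it a *recipient* with price $b_j=1/\delta^u_j$ if $\delta^u_j>0$. Let $\underline a,\bar a$ and $\underline b,\bar b$ be the least and greatest prices of each kind. The *spread* of the row is $\max\{\bar a/\underline a,\ \bar b/\underline b\}$. A row with no donors or no recipients cannot vary, and we give it spread 1. The spread of the model is the largest spread of a row.

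### 2.2. Robust Formulations

Let $V(Q)$ be the optimal value when the TPM is known to be $Q$. We compare three max-min values, which correspond to equations (7), (4), and (5) of Zhang et al.

- In $V^{\rm TI}(\Gamma)$, nature uses one matrix from $\mathcal U(\Gamma)$ throughout.
- In $V^{\rm TV}(\Gamma)$, nature selects a sequence of such matrices in advance.
- In $V^{\rm DP}(\Gamma)$, nature is *adaptive* and selects each row after seeing the history and the action.

The last value is computed from $v_T=r_T$ by
$$v_t(\ell,m)=\max_\alpha\Big\{r_t(\ell,m,\alpha)+\lambda\big(1-p_t(\ell,m,\alpha)\big)\min_{q\in\mathcal U_\ell(\Gamma)}q\cdot v_{t+1}\big(\cdot,g_t(m,\alpha)\big)\Big\}. \tag{2}$$
Clearly $V^{\rm DP}(\Gamma)\le V^{\rm TV}(\Gamma)\le V^{\rm TI}(\Gamma)\le V(Q)$ for every $Q\in\mathcal U(\Gamma)$.

## 3. Analysis and Algorithm

We first bound the budget that a stationary nature needs, and then show that the bound cannot be improved. The proofs are in Appendix A.

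**DEFINITION 1.** The *envelope* $E=E(\Gamma)$ is the TPM whose row $\ell$ is the vector $e$ with $F_e(k)=\min_{q\in\mathcal U_\ell(\Gamma)}F_q(k)$ for all $k$.

In the interval model, $E$ is the nonincreasing worst-case TPM of Zhang et al., and their Condition (V) says that it is IFR. Under a budget, different values of $k$ can require different minimizers, so $E$ can lie outside $\mathcal U(\Gamma)$.

**PROPOSITION 1.** *Every row $e$ of $E(\Gamma)$ lies within its intervals. If the row has donors and recipients, then $c(e)\le(n-1)\Gamma$ and*
$$c(e)\le\Gamma\left(1+\ln\frac{\bar a+\underline b}{\underline a+\underline b}+\ln\frac{\underline a+\bar b}{\underline a+\underline b}\right). \tag{3}$$
*In particular, if the spread is at most $\rho$, then $E(\Gamma)\in\mathcal U(\kappa(\rho)\Gamma)$.*

The proof uses a potential function to show that the envelope withdraws at most $\Gamma/(\theta+\underline b)$ units of probability at prices of $\theta$ or more. Integration over $\theta$ then produces the logarithms.

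**Algorithm 1** (envelope policy)

1. For each row and each $k<n$, start from $\hat q$. Move probability from the cheapest available donor $j\le k$ to the cheapest available recipient $j>k$ until the budget, the donors, or the recipients run out. If $f_k$ is the amount moved, set $F_e(k)=F_{\hat q}(k)-f_k$.
2. Define $\bar E$ by $F_{\bar E_\ell}(k)=\min_{i\le\ell}F_{E_i}(k)$.
3. Solve the ordinary MDP with TPM $\bar E$. Return its value functions $\bar v_t$ and its greedy policy $\bar\pi$.

Steps 1 and 2 take $O(n^3)$ arithmetic operations. Step 2 is the least IFR majorant of Abu-Amsha and Vincent (1998), and it leaves an IFR envelope unchanged.

**PROPOSITION 2.** *Let the model be monotone with spread at most $\rho$. Let $\kappa=\kappa(\rho)$, or any other number with $E(\Gamma)\in\mathcal U(\kappa\Gamma)$. Then $\bar\pi$ earns at least $V(\bar E)$ against every adaptive nature with budget $\Gamma$. Moreover:*

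*(a) If $E(\Gamma)$ is IFR, then*
$$V^{\rm TI}(\kappa\Gamma)\le V(E)\le V^{\rm DP}(\Gamma)\le V^{\rm TV}(\Gamma)\le V^{\rm TI}(\Gamma). \tag{4}$$

*(b) In general, put $\eta=\max_{\ell,k}\big(F_{E_\ell}(k)-F_{\bar E_\ell}(k)\big)$ and $\Delta_t=\max_m\big(\bar v_t(1,m)-\bar v_t(n,m)\big)$. Then*
$$V^{\rm TI}(\kappa\Gamma)-\eta\sum_{t=2}^T\lambda^{t-1}\Delta_t\le V(\bar E)\le V^{\rm DP}(\Gamma).$$

**Remark 1.** The value $V^{\rm TI}$ is continuous in the budget. Under (a), the recursion (2) therefore returns exactly $V^{\rm TI}(\Gamma')$ for some $\Gamma'\in[\Gamma,\kappa(\rho)\Gamma]$. The matrix $E$ that certifies this does not depend on the rewards, the risks, or the horizon. It works even if the physician is told which matrix nature uses. When $\Gamma\ge n$, all terms of (4) coincide, which recovers the equivalence proved by Zhang et al.

For the lower bounds, call a monotone model *strongly monotone* if $\lambda=1$ and every matrix in its interval model is IFR. Its envelope is then IFR at every budget, because for each $k$ the rowwise minimizers of $F(k)$ form an IFR matrix.

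**PROPOSITION 3.** *Fix rational numbers $\rho>1$, $\Gamma>0$, $1\le\kappa'<\kappa(\rho)$, and $0<\varepsilon<1/2$. Among strongly monotone models of spread at most $\rho$, there are*

*(a) a model with one treatment state and one action in which $V^{\rm TV}(\Gamma)<V^{\rm TI}(\kappa'\Gamma)$;*

*(b) a model with total reward in $[0,1]$ in which $V^{\rm TV}(\Gamma)\le\varepsilon$ and $V^{\rm TI}(\kappa'\Gamma)\ge1-\varepsilon$.*

Thus the recursion (2) has no better guarantee in terms of $\rho$. The next result extends this conclusion to every efficient method.

**PROPOSITION 4.** *Fix $\rho,\Gamma,\kappa',\varepsilon$ as in Proposition 3. Consider strongly monotone models with rational data, spread at most $\rho$, and total reward in $[0,1]$.*

*(a) It is NP-hard to distinguish $V^{\rm TI}(\Gamma)\le\varepsilon$ from $V^{\rm TI}(\kappa'\Gamma)\ge1-\varepsilon$.*

*(b) Unless P = NP, no polynomial-time algorithm always returns a policy that earns at least $V^{\rm TI}(\kappa'\Gamma)-1/5$ against every fixed $Q\in\mathcal U(\Gamma)$.*

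At the factor $\kappa(\rho)$, Algorithm 1 performs both tasks, the second without the loss of $1/5$.

The idea of the reduction is that budget $\Gamma$ lets nature attain any one tail probability of the envelope in each row, while budget $\kappa'\Gamma$ forces it to miss at least one. An encoding of label cover turns one missed tail per row into a nearly complete loss for nature.

That reduction uses treatment states as memory. Exact solution is hard without them.

**PROPOSITION 5.** *Computing $V^{\rm TI}(1)$ is NP-hard for strongly monotone models with spread 3, one treatment state, and one action.*

The models in Propositions 4 and 5 are easy at budget zero. By Proposition 3 of Zhang et al., they are also easy at the full budget. The difficulty comes from the intermediate budget.

## 4. Case Study: The Uncertainty Sets for Type 2 Diabetes

We use the half-widths in Tables 3–6 of Zhang et al. Following their convention, entries with nominal value zero do not vary.

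Consider HbA1c state 4 for women, with $\Gamma=1$. The first three lower half-widths are $0.0192$, $0.0577$, and $0.1538$, and the upper half-width is $0.1837$. Algorithm 1 gives
$$f_1\approx0.0174,\qquad f_2\approx0.0439,\qquad f_3=\dots=f_6\approx0.0837,$$
so $c(e)\approx2.08$. Hence no row in this budgeted set is worst for all nonincreasing objectives. The envelope costs about twice the stated budget.

Over all twenty rows, the bound (3) is largest for state 4 for men, where the factor is
$$1+\ln\frac{1/0.0175+1/0.1666}{1/0.1579+1/0.1666}<2.64.$$
Therefore $E(\Gamma)\in\mathcal U(2.64\,\Gamma)$ for both sexes and every $\Gamma$.

These data do not satisfy IFR exactly, so it is part (b) of Proposition 2 that applies, with $\kappa=2.64$. Its error term depends on the full reward model, and we have not evaluated it.

## 5. Conclusions

In monotone treatment models with an IFR envelope, letting nature vary over time amounts to enlarging its budget by a factor of at most $1+2\ln((1+\rho)/2)$. This factor reflects unequal interval widths and does not grow with the horizon. As a function of $\rho$, it is optimal both for the robust recursion and, unless P = NP, for all polynomial-time algorithms.

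We have not determined the computational threshold when the number of treatment states is bounded, or when every positive transition probability must be uncertain. The same question can also be asked for relative entropy sets and for partially ordered health states.

## Appendix

### A. Proof of Propositions

Fix a row that has donors and recipients. For each *cut* $k=0,\dots,n$, put
$$S_k(q)=F_{\hat q}(k)-F_q(k),\qquad f_k=\max_{q\in\mathcal U_\ell(\Gamma)}S_k(q).$$
Then $f_0=f_n=0$ and $e_k=\hat q_k+f_{k-1}-f_k$. Every feasible $q$ satisfies $-\delta^u_k\le S_k(q)-S_{k-1}(q)\le\delta^l_k$. Taking maxima gives
$$-\delta_k^u\le f_k-f_{k-1}\le\delta^l_k. \tag{5}$$

Let $Y_k=\sum_{j\le k}\delta^l_j$ and $Z_k=\sum_{j>k}\delta^u_j$. For $0\le x\le Y_k$, let $L_k(x)$ be the least cost of withdrawing mass $x$ from donors $j\le k$, taking at most $\delta^l_j$ from each. For $0\le x\le Z_k$, define $R_k(x)$ likewise for deposits at recipients $j>k$. Set both functions to $+\infty$ beyond these ranges.

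On their ranges, both functions are continuous and increasing, and they are attained by using the cheapest states first. Also $L_k\le L_{k-1}$ and $R_k\ge R_{k-1}$. We have
$$f_k=\max\{x\ge0: L_k(x)+R_k(x)\le\Gamma\}. \tag{6}$$
Indeed, each such transfer gives a feasible row. Conversely, a row with $S_k(q)=x$ withdraws at least $x$ from the states $j\le k$ and deposits at least $x$ at the states $j>k$. Equation (6) also justifies Step 1 of Algorithm 1.

**LEMMA 1.** *For every $\theta>0$,*
$$\sum_{\text{donors }k:\ a_k\ge\theta}(f_k-f_{k-1})^+\le\frac{\Gamma}{\theta+\underline b},\qquad \sum_{\text{recipients }k:\ b_k\ge\theta}(f_{k-1}-f_k)^+\le\frac{\Gamma}{\theta+\underline a}.$$

*Proof of Lemma 1.* Problem (6) is symmetric under reversing the states and exchanging donors with recipients, so it suffices to prove the first inequality. Call $k$ *charged* if it is a donor with $a_k\ge\theta$ and $f_k>f_{k-1}$. We may assume that a charged index exists. Let $k^*$ be the last one.

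We first show that $f_k<Z_k$ for $k<k^*$. Suppose $f_k=Z_k$. Then $Z_{k+1}$ is feasible at cut $k+1$, because $L_{k+1}(Z_{k+1})\le L_k(Z_k)$ and $R_{k+1}(Z_{k+1})\le R_k(Z_k)$. By induction, $f_j=Z_j$ for all $j\ge k$. This sequence is nonincreasing, so no later index is charged.

Next define three quantities.

- $C_k$ is the total capacity of the donors $j\le k$ with $a_j<\theta$.
- $L^\theta_k$ is defined like $L_k$, with prices $\min\{a_j,\theta\}$.
- $G_k(w)$ is the least cost of withdrawing $w$ from the donors $j\le k$ with $a_j\ge\theta$, at prices $a_j-\theta$.

The cheapest-first rule gives $L_k(x)=L^\theta_k(x)+G_k((x-C_k)^+)$ on $[0,Y_k]$. Put
$$h_k=L_k^\theta(f_k)+R_k(f_k),\qquad w_k=(f_k-C_k)^+.$$
Then $h_0=0$ and $h_k\le\Gamma-G_k(w_k)$, with equality when the budget binds in (6). We compare $h_k$ with $h_{k-1}$ for $1\le k\le k^*$.

*Case 1: $k$ is charged.* Here $C_k=C_{k-1}$, and $L_k=L_{k-1}$ on $[0,C_k]$. Hence $\min\{C_k,f_k\}$ is feasible at cut $k-1$. Since $f_k>f_{k-1}$, it follows that $f_{k-1}\ge C_k$. For $x\ge C_k$ in their respective ranges, both $L^\theta_k(x)$ and $L^\theta_{k-1}(x)$ equal $L_k(C_k)+\theta(x-C_k)$. Moreover,
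$$R_k(f_k)\ge R_{k-1}(f_k)\ge R_{k-1}(f_{k-1})+\underline b\,(f_k-f_{k-1}).$$
Thus $h_k-h_{k-1}\ge(\theta+\underline b)(f_k-f_{k-1})$.

*Case 2: $k$ is not charged and the budget binds at $k$.* We have $f_k-f_{k-1}\le C_k-C_{k-1}$. For a donor with $a_k\ge\theta$, this holds because $k$ is not charged. Otherwise it follows from (5). Hence $w_k\le w_{k-1}$. Since $G_k$ is nondecreasing and $G_k\le G_{k-1}$,
$$h_k=\Gamma-G_k(w_k)\ge\Gamma-G_{k-1}(w_{k-1})\ge h_{k-1}.$$

*Case 3: $k$ is not charged and the budget is slack at $k$.* Since $f_k<Z_k$, maximality forces $f_k=Y_k\ge f_{k-1}$. Then $L^\theta_k(Y_k)\ge L^\theta_{k-1}(Y_{k-1})\ge L^\theta_{k-1}(f_{k-1})$ and $R_k(f_k)\ge R_{k-1}(f_{k-1})$. Again $h_k\ge h_{k-1}$.

Summing over $k\le k^*$ and using $h_{k^*}\le\Gamma$ proves the lemma. □

*Proof of Proposition 1.* Rows that cannot vary need no argument. For the others, (5) gives the interval constraints, and
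$$c(e)=\sum_{\text{donors}}a_k(f_k-f_{k-1})^++\sum_{\text{recipients}}b_k(f_{k-1}-f_k)^+. \tag{7}$$
Let $A(\theta)$ be the first sum in Lemma 1. It is constant on $(0,\underline a]$ and vanishes above $\bar a$. The first sum in (7) therefore equals
$$\int_0^{\bar a}A(\theta)\,d\theta\le\frac{\Gamma\underline a}{\underline a+\underline b}+\Gamma\ln\frac{\bar a+\underline b}{\underline a+\underline b}.$$
Adding the symmetric bound for the second sum gives (3). The two fractions in (3) have average at most $(1+\rho)/2$, so concavity of the logarithm gives $c(e)\le\kappa(\rho)\Gamma$.

Finally, let an optimal transfer at cut $k$ withdraw $y$ from state $k$ and deposit $z$ at state $k+1$. Canceling either part shows that $f_{k-1}\ge f_k-y$ and $f_{k+1}\ge f_k-z$. So the donor term $k$ and the recipient term $k+1$ of (7) total at most $\Gamma$. The donor term $n$ and the recipient term 1 vanish. Hence $c(e)\le(n-1)\Gamma$. □

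*Proof of Proposition 2.* Since $\bar E$ is IFR, (1) shows that it preserves nonnegative nonincreasing vectors. Sums, products, and maxima of such vectors have the same two properties. By induction, each $\bar v_t(\cdot,m)$ is nonnegative and nonincreasing.

Every $q\in\mathcal U_\ell(\Gamma)$ satisfies $q\preceq\bar E_\ell$, so $q\cdot\bar v_{t+1}(\cdot,m)\ge\bar E_\ell\cdot\bar v_{t+1}(\cdot,m)$. Backward induction now shows that, after any history and against any adaptive nature, $\bar\pi$ earns at least $\bar v_t$ from epoch $t$ on. In particular, $V(\bar E)\le V^{\rm DP}(\Gamma)$.

By (1), $(E_\ell-\bar E_\ell)\cdot\bar v_{t+1}(\cdot,m)\le\eta\Delta_{t+1}$. Let $v^E_t$ be the optimal value function for $E$, and let $d_t=\max(v^E_t-\bar v_t)^+$. Then $d_T=0$ and $d_t\le\lambda(d_{t+1}+\eta\Delta_{t+1})$. Since $E\in\mathcal U(\kappa\Gamma)$,
$$V^{\rm TI}(\kappa\Gamma)\le V(E)\le V(\bar E)+\eta\sum_{t=2}^T\lambda^{t-1}\Delta_t.$$
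This proves (b). Part (a) is the case $\bar E=E$. □

The lower bounds use one row, called the *template*, and a chain built from copies of it.

**LEMMA 2.** *Let $\rho,\Gamma,\kappa'$ be as in Proposition 3. There is a rational row of spread $\rho$ on some number $K$ of states, with uncertainty sets $U(\cdot)$ and envelope $e$ at budget $\Gamma$, that has the following property. For some rational $\gamma>0$ and rational weights $\omega_1,\dots,\omega_{K-1}\ge0$ summing to one,*
$$\sum_k\omega_k\big(F_q(k)-F_e(k)\big)\ge\gamma\qquad\text{for all }q\in U(\kappa'\Gamma). \tag{8}$$

*Proof of Lemma 2.* Let $\rho_i=\rho-i(\rho-1)/J$ for $i=0,\dots,J$. Take $K=2(J+1)\lceil\Gamma\rceil$ states with a uniform nominal vector. Split them into consecutive groups of size $\lceil\Gamma\rceil$, with levels
$$\rho_0,\dots,\rho_J,\ \rho_J,\dots,\rho_0.$$
A state of level $x$ has both half-widths equal to $1/(Kx)$.

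For a state $j$ of level $x$, put $\varphi_j=-Kx$ in the left half and $\varphi_j=Kx$ in the right half. Then $u_k=\varphi_{k+1}-\varphi_k\ge0$, and
$$c(q)\ge\sum_j\varphi_j(q_j-\hat q_j)=\sum_ku_kS_k(q).$$

Consider the cut just after the left group of level $\rho_i$. Moving mass $\Gamma/(K(\rho_i+1))$ from that group to the first right group respects the intervals and costs $\Gamma$. This bounds $f_k$ from below at that cut, and the right half is symmetric. Counting the middle cut once, we obtain
$$\sum_ku_kf_k\ge\Gamma\Big(1+2\sum_{i<J}\frac{\rho_i-\rho_{i+1}}{\rho_i+1}\Big).$$
As $J\to\infty$, the right side tends to $\Gamma\big(1+2\int_1^\rho dx/(x+1)\big)=\kappa(\rho)\Gamma$. Fix $J$ so that it exceeds $\kappa'\Gamma$. Since $F_q(k)-F_e(k)=f_k-S_k(q)$, normalizing the $u_k$ gives (8). □

For each $k<K$, choose $q^{(k)}\in U(\Gamma)$ with $F_{q^{(k)}}(k)=F_e(k)$.

**The chain.** Given a template on $K$ states and an integer $N$, order the health states as
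$$s_1<\dots<s_N<(1,1)<\dots<(1,K)<(2,1)<\dots<(N,K)<\top.$$
Every row puts mass $1/(2N)$ on each $s_i$. Row $s_i$ also puts mass $q^i_j/2$ on $(i,j)$, where $q^i$ is a copy of the template. These entries have half the template's half-widths. Every other row puts its remaining mass $1/2$ on $\top$. All other half-widths are zero.

At any budget $\Gamma'$, choosing a matrix means choosing $q^1,\dots,q^N\in U(\Gamma')$. The spread is that of the template. Every matrix is IFR, because all rows share the same first half and their second halves are stochastically ordered by their supports.

Fix any sequence of matrices. Actions do not affect the health path, so we may generate the whole path regardless of absorption. Call $t=3,5,7,\dots$ the *sampling epochs*. Given the path through epoch $t-2$, the state $\ell_t$ equals each $s_i$ with probability $1/(2N)$, equals $(i,j)$ with probability $q^i_j/(4N)$, and equals $\top$ otherwise. Here $q^i$ is nature's choice at epoch $t-1$. Thus the states at sampling epochs are independent, and
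$$X_{i,k}:=\Pr\{\ell_t\le(i,k)\}=\frac12+\frac{i-1+F_{q^i}(k)}{4N}. \tag{9}$$

**The model of a formula.** Use the template of Lemma 2. Let $\Phi$ be an OR of ANDs of ORs of symbols $[i,k]$, with $D$ occurrences of symbols in total. Give each occurrence, in order, its own stretch of
$$B=\lceil32N^2\gamma^{-2}D/\varepsilon\rceil$$
sampling epochs.

At a sampling epoch for $[i,k]$, the actions are 0 and 1. Action 1 causes certain absorption if $\ell_t>(i,k)$, and there is no other absorption. The occurrence is declared true if the fraction of 1s in its stretch is at least
$$\frac12+\frac{i-1+F_e(k)+\gamma/2}{4N}.$$
The treatment state holds the current count and three bits, one for the running value of each level of $\Phi$. Other epochs have a single idle action. The only reward is a terminal reward of 1 if $\Phi$ is declared true, and $\lambda=1$. This model is strongly monotone, and its size is polynomial in $N$ and $D$.

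The *truthful* policy plays 1 exactly when $\ell_t\le(i,k)$. It is never absorbed. On any health path, a policy that survives plays 1 at a subset of the same epochs. Since $\Phi$ has no negations, the truthful policy is optimal on every path, and hence against every sequence of matrices.

Call an occurrence of $[i,k]$ *low* if $F_{q^i}(k)=F_e(k)$ for all its samples. Call it *high* if $F_{q^i}(k)\ge F_e(k)+\gamma$ for all its samples. In either case, (9) is at least $\gamma/(8N)$ away from the threshold. Hoeffding's inequality bounds the probability of landing on the wrong side by $\exp(-B\gamma^2/(32N^2))\le\varepsilon/D$. A union bound gives:

$(*)$ *Under the truthful policy, with probability at least $1-\varepsilon$, all low occurrences are false and all high occurrences are true.*

*Proof of Proposition 3.* Use the chain with $N=1$ and the template of Lemma 2.

For (a), allow no decisions and no absorption. Pay $\omega_k$ at epoch $2k+1$ if $\ell_{2k+1}\le(1,k)$. A nature that uses $q^{(k)}$ at epoch $2k$ holds the value to $\frac12+\frac14\sum_k\omega_kF_e(k)$. By (8) and (9), every fixed matrix with budget $\kappa'\Gamma$ gives at least $\gamma/4$ more.

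For (b), take the model of $\Phi=\bigvee_k[1,k]$. A time-varying nature makes every occurrence low by using $q^{(k)}$ for the stretch of $[1,k]$. By (8), a stationary nature with budget $\kappa'\Gamma$ leaves some occurrence high. Now apply $(*)$. □

*Proof of Proposition 4.* We use the label cover theorem (Arora et al. 1998, Raz 1998). For every $\zeta>0$, there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input is a bipartite graph with a nonempty relation $\mathcal R_{uv}\subseteq\Sigma^2$ on each edge. One must distinguish the case in which some labeling of the vertices satisfies every edge (YES) from the case in which every labeling satisfies at most a fraction $\zeta$ of the edges (NO).

The encoding below is a long code (Bellare et al. 1998). We decode it to short lists of labels, the form of soundness studied by Barto and Kozik (2022).

Take the template of Lemma 2 and $\zeta=1/K^2$. Index the copies of the template by pairs $(u,\psi)$, where $u$ is a vertex and $\psi$ ranges over all maps $\Sigma\to\{1,\dots,K-1\}$. Since $K$ and $\Sigma$ are constants, the formula
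$$\Phi=\bigvee_{\text{edges }uv}\ \bigwedge_{(\sigma,\tau)\in\mathcal R_{uv}}\ \bigvee_\psi\Big(\big[(u,\psi),\psi(\sigma)\big]\vee\big[(v,\psi),\psi(\tau)\big]\Big)$$
and its model can be built in polynomial time.

*YES case.* Let $(\sigma_u)$ satisfy all edges. Nature fixes $q^{(u,\psi)}=q^{(\psi(\sigma_u))}\in U(\Gamma)$. For each edge $uv$, all occurrences in the clause of $(\sigma_u,\sigma_v)$ are low. By $(*)$, $\Phi$ is false with probability at least $1-\varepsilon$. Hence $V^{\rm TI}(\Gamma)\le\varepsilon$.

*NO case.* Fix any matrix with budget $\kappa'\Gamma$. By (8), each copy $(u,\psi)$ has a cut $k(u,\psi)$ at which $F_{q^{(u,\psi)}}\ge F_e+\gamma$. Define
$$\Lambda_u=\{\sigma\in\Sigma:\ \psi(\sigma)\ne k(u,\psi)\text{ for every }\psi\}.$$
Then $|\Lambda_u|<K-1$. Otherwise some $\psi$ would map $\Lambda_u$ onto $\{1,\dots,K-1\}$, and so would send an element of $\Lambda_u$ to $k(u,\psi)$.

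Suppose every $\mathcal R_{uv}$ met $\Lambda_u\times\Lambda_v$. Choosing labels independently and uniformly from the lists would then satisfy each edge with probability greater than $1/K^2$, a contradiction. So there is an edge $uv$ for which each $(\sigma,\tau)\in\mathcal R_{uv}$ has $\sigma\notin\Lambda_u$ or $\tau\notin\Lambda_v$. Every clause of that edge contains a high occurrence. By $(*)$, the truthful policy earns at least $1-\varepsilon$. This policy does not depend on the matrix, so $V^{\rm TI}(\kappa'\Gamma)\ge1-\varepsilon$. This proves (a).

For (b), use the construction with $\varepsilon=0.01$. At epoch 1, add an action that pays $1/2$ and absorbs. Let a policy with the stated guarantee take this action with probability $p$.

- In the YES case, the new model has $V^{\rm TI}(\kappa'\Gamma)\ge1/2$. Hence $p/2+0.01\ge0.3$, so $p\ge0.58$.
- In the NO case, $V^{\rm TI}(\kappa'\Gamma)\ge0.99$. Hence $1-p/2\ge0.79$, so $p\le0.42$.

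The policy's first decision therefore distinguishes the two cases. □

*Proof of Proposition 5.* We reduce from maximum cut (Garey et al. 1976). Given a graph with $N$ vertices and $M\ge1$ edges, build the chain from $N$ copies of the template
$$\hat q=(\tfrac13,\tfrac13,\tfrac13),\qquad \delta^l=(\tfrac19,\tfrac13,0),\qquad \delta^u=(0,0,\tfrac13).$$
Its spread is 3, and $U(1)$ is described by $0\le S_1\le S_2$ and $6(S_1+S_2)\le1$.

The value constructed below is nondecreasing in every $X_{i,k}$, so we may assume that nature raises $S_2$ until the budget binds. Copy $i$ then has $S_1=(1+\xi_i)/24$ and $S_2=(3-\xi_i)/24$, with $\xi_i\in[-1,1]$. By (9), with $d=1/(96N)$ and constants $\mu_i$,
$$X_{i,1}=\mu_i-d(3+\xi_i),\qquad X_{i,2}=\mu_i+d(3+\xi_i).$$

Let $\beta=d^2/(8M)^3$. A sampling epoch of type $H(i,k)$ absorbs with probability $\beta$ if $\ell_t>(i,k)$. One of type $P(i,k)$ pays 1 if $\ell_t\le(i,k)$. For each edge $uv$ and each $(k,k')\in\{(1,2),(2,1)\}$, schedule the consecutive quadruple
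$$H(u,k),\ P(v,k),\ H(u,k'),\ P(v,k').$$
By independence, the expected reward is
$$\sum_PX_P\prod_{H\text{ before }P}\big(1-\beta(1-X_H)\big)=\sum_PX_P-\beta\sum_{H\text{ before }P}(1-X_H)X_P+\mathrm{err},$$
where $0\le\mathrm{err}\le\beta^2(8M)^3=\beta d^2$.

Since $X_{i,1}+X_{i,2}$ is constant, so is $\sum_PX_P$, and so is the contribution of pairs $H,P$ from different quadruples. The pairs within the two quadruples of $uv$ contribute a constant plus $\beta\sum_kX_{u,k}X_{v,k}$. This is a constant plus $2\beta d^2(3+\xi_u)(3+\xi_v)$.

Before all the quadruples, add one sampling epoch for each $i$ that pays $6\beta d\deg(i)$ if $\ell_t\le(i,1)$. These payments cancel the terms linear in $\xi$. The value becomes
$$C+2\beta d^2\sum_{\text{edges }uv}\xi_u\xi_v+\mathrm{err},$$
where $C$ is a rational number computable in polynomial time.

The sum is multilinear, so its minimum on $[-1,1]^N$ is $M-2\,\mathrm{maxcut}$. Consecutive cut sizes change the main term by $4\beta d^2$, which exceeds the error. Hence $V^{\rm TI}(1)$ determines the maximum cut. □
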